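\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb E}
\def\hE{\widehat{\mathbb E}}
\def\R{\mathbb R}
\def\cL{\mathcal L}
\def\bx{\mathbf x}
\def\bz{\mathbf z}
\def\bu{\mathbf u}
\def\bw{\mathbf w}
\def\bff{\mathbf f}
\def\bl{\boldsymbol\lambda}
\def\bth{\boldsymbol\theta}
\def\bxi{\boldsymbol\xi}
\def\PhiP{\boldsymbol\Phi_{\rm P}}

\title{Sharp Guarantees for Constrained Dual Unrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained dual unrolling (CDU) solves a family of constrained problems with two coupled networks. The existing bound on its dual gap, due to Hadou and Ribeiro, contains the unknown multiplier of the training problem, an uncontrolled distribution mismatch, and statistical errors of order $\sqrt{p/N}$ for $p$ parameters and $N$ instances. We improve all three. A fixed-point argument shows that the multiplier term can be deleted whenever the primal network meets a fixed tolerance on the outer boundary of the multiplier set. If the training multipliers are clipped, it can be deleted for every continuous primal network, without convexity or strict feasibility. For strongly convex programs, we prove statistical errors of order $p\log N/N$ for the dual gap, the constraint violation, and the squared distance to the solution. A computable correction of the dual objective then removes the mismatch and yields an alternating scheme with a dimension-free convergence rate. Quadratic programs show that the clipping threshold is sharp, that the statistical rate is optimal up to a logarithm, and that uncorrected alternation can take exponentially many rounds.
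\end{abstract}

\section{Introduction}

Algorithm unrolling turns the iterations of a solver into trainable layers, so that a new problem instance is solved in one forward pass \cite{GL,MLE}. Constrained problems call for multipliers as well as decisions. Constrained dual unrolling (CDU), introduced by Hadou and Ribeiro \cite{HR}, produces them with two networks. A primal network with $K$ layers approximately minimizes the Lagrangian. A dual network with $L$ layers is trained to maximize the resulting value, while reducing the mean constraint violation by a factor $\beta$ per layer.

The main result of that work \cite[Theorem 2]{HR} bounds the expected dual gap by
\begin{equation}\label{eq:old}
\epsilon_D+b_g+(1-\beta)\|\bxi^\star\|_1\,b_f .
\end{equation}
Here $\epsilon_D$ is the suboptimality of dual training, $b_g$ and $b_f$ bound the errors of the primal network, and $\bxi^\star$ is an optimal multiplier of the layerwise constraints. Three features limit this guarantee. First, the usual a priori bound on $\|\bxi^\star\|_1$ is inversely proportional to the feasibility margin of those constraints, and that margin is $O(\beta^L)$. Second, every term in \eqref{eq:old}, as well as the companion feasibility bound, includes a uniform-convergence error of order $\sqrt{p/N}$. Third, $b_g$ and $b_f$ include the distance between the multiplier distributions seen by the primal network in training and in execution. This distance is not shown to be small.

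In this paper, we address all three limitations. The proof of \eqref{eq:old} compares the dual network with the optimal multiplier, at which an imperfect primal network may be infeasible. We compare it with an \emph{equilibrium} of the primal network, that is, a fixed point of dual ascent run with that network. Such a point always exists, and its Lagrangian value exceeds the dual optimum by an amount that pays for its constraint violation. The training error is then controlled by nonnegative losses, which generalize at a fast rate. Applying the same argument on shrinking sets gives a convergent alternating scheme.

The closest work is \cite{HR}, which builds on descent-constrained unrolling \cite{HNR,PHR} and constrained learning theory \cite{CPCR}. Primal recovery in constrained learning is studied in \cite{ECR} and, for parametrized multipliers, in \cite{BNR}. Those results concern a Lagrangian minimizer for the learned multiplier, whereas CDU queries a frozen network at new multipliers. Learned augmented Lagrangian methods appear in \cite{PV,LPH}, and \cite{LPH} proves asymptotic convergence under vanishing inner errors. Valid dual bounds serve as training losses in \cite{TV,KTV}. Our corrected objective follows that idea and the pessimism principle of offline reinforcement learning \cite{JYW}.

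Several of our tools are classical. They are the existence of price equilibria \cite{Gale,HS}, exact penalties \cite{HM}, relative deviation bounds \cite{Hau}, and the Frank--Wolfe recursion \cite{Jag}. Clipping of dual variables is used, for a different purpose, in \cite{BHCR}. To our knowledge, the use of an equilibrium of the learned network as a comparator, and the guarantees that follow from it, are new.

Our contributions are as follows.
\begin{itemize}
\item We delete the last term of \eqref{eq:old}, under a boundary condition for the original training problem and for every continuous primal network after clipping (Theorem~\ref{thm:main}).
\item We obtain statistical errors of order $p\log N/N$ for optimality and feasibility, and add a guarantee on the distance to the solution (Theorem~\ref{thm:sample}).
\item We remove the distribution mismatch by joint or alternating training on a corrected objective (Theorem~\ref{thm:loop}).
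\item We prove lower bounds showing that the rate is nearly optimal and that the guarantees can fail without these modifications (Section~\ref{sec:qp}).
\end{itemize}

\section{Constrained-Optimization Unrolling}

An instance $\bz$ specifies an objective $f_0:\R^n\to\R$, constraints $\bff:\R^n\to\R^m$, and the problem
\begin{equation}\label{eq:problem}
P^\star(\bz)=\min_{\bx}\ f_0(\bx;\bz)\quad\text{s.t.}\quad \bff(\bx;\bz)\le\mathbf 0 .
\end{equation}
We usually omit $\bz$. The symbol $\E$ denotes expectation over instances, and $\hE$ the average over $N$ independent training instances. Norms are Euclidean unless marked otherwise.

\subsection{Dual Formulation}
The Lagrangian is $\cL(\bx,\bl)=f_0(\bx)+\bl^\top\bff(\bx)$. The dual function is $g(\bl)=\inf_\bx\cL(\bx,\bl)$, and $g^\star$ is its maximum over $\R^m_+$. The analysis in \cite{HR} confines the multipliers to a compact set. We take this set to be
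\[
\Lambda=\{\bl\in\R^m_+:\|\bl\|\le R\}.
\]

\subsection{Unrolled Networks}
The primal network $\PhiP(\bl)=\PhiP(\bl,\bz;\bth_{\rm P})$ estimates a minimizer of $\cL(\cdot,\bl)$. Starting from $\bl_0\in\Lambda$, the dual network computes
\[
\bl_l=\boldsymbol\Phi^l_{\rm D}\big(\bl_{l-1},\PhiP(\bl_{l-1}),\bz;\bth_{\rm D}\big)\in\Lambda,\qquad l=1,\dots,L,
\]
and the returned decision is $\bx_L=\PhiP(\bl_L)$. Random initializations are drawn once per instance and included in $\bz$, so both networks are deterministic given $\bz$. For $\bl\in\Lambda$, define
\begin{align*}
J(\bl)&=\cL(\PhiP(\bl),\bl), & V(\bl)&=\|[\bff(\PhiP(\bl))]_+\|,\\
G(\bl)&=g^\star-g(\bl), & e(\bl)&=J(\bl)-g(\bl).
\end{align*}
These are the predicted dual value, the violation, the dual gap, and the primal error. The last three are nonnegative, and
\begin{equation}\label{eq:identity}
J=g^\star-G+e .
\end{equation}
A subscript $l$ means evaluation at $\bl_l$. The term $b_g$ in \eqref{eq:old} is an upper bound on $\E[e_L]$ \cite[Lemma 3]{HR}.

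\section{Training Problems}

\subsection{Original Training}
In \cite{HR}, the primal network minimizes the mean Lagrangian over multipliers generated by the dual network. Its mean gradient norm is constrained to shrink by a factor $\alpha\in(0,1)$ per layer. For a fixed primal network and $\beta\in(0,1)$, the dual network solves
\begin{equation}\label{eq:hard}
\max\ \E[J_L]\quad\text{s.t.}\quad\E[V_l-\beta V_{l-1}]\le0,\quad l=1,\dots,L .
\end{equation}
The two problems are solved in alternation, with $\hE$ in place of $\E$.

We call any $L$ measurable maps $\bz\mapsto\bl_l(\bz)\in\Lambda$ a \emph{trajectory}, and take all trajectories as the functional hypothesis class. The initialization $\bl_0$ is not optimized. Let $P^\star_{\rm fun}$ be the value of \eqref{eq:hard} over this class.

\subsection{Clipped Training}
Let $\xi_l$ be the meta multiplier of the $l$-th constraint in \eqref{eq:hard}. Minimizing the meta Lagrangian $\E[J_L]-\sum_l\xi_l\,\E[V_l-\beta V_{l-1}]$ over the box $0\le\xi_l\le c\beta^{L-l}$ gives the objective
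\begin{equation}\label{eq:clip}
F_c=\E[J_L]-c\,\Pi,\qquad \Pi=\sum_{l=1}^L\beta^{L-l}\big[\E[V_l-\beta V_{l-1}]\big]_+ .
\end{equation}
Their empirical versions are $\widehat F_c$ and $\widehat\Pi$. In a primal-dual training routine, clipping changes only the projection of the meta multipliers. The choice $c=\infty$, with $\infty\cdot0=0$, is \eqref{eq:hard}.

\subsection{Corrected Training}
By \eqref{eq:identity}, the dual network is rewarded for finding multipliers at which the primal network errs. For $\mu$-strongly convex programs this incentive can be removed. Let
\[
r(\bl)=\|\nabla_\bx\cL(\PhiP(\bl),\bl)\|,\qquad q(\bl)=\frac{r(\bl)^2}{2\mu}.
\]
The quantity $q$ is computable and satisfies $e\le q$. The corrected objective is
\begin{equation}\label{eq:corrected}
\widetilde F_c=\hE[J_L-2q_L]-c\,\widehat\Pi .
\end{equation}
It can be maximized over both networks jointly, or used in alternation as in Algorithm~\ref{alg:alt}.

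\begin{algorithm}[h]
\caption{Corrected Alternating Training}\label{alg:alt}
\begin{algorithmic}[1]
\State Set $\bl^{(0)}=\bl_0$ on each training instance.
\For{$t=0,\dots,T-1$}
\State Train $\bth_{\rm P}$ so that $\hE[r(\bl^{(t)})^2]\le\rho^2$.
\State With $s_t=2/(t+2)$, maximize $\widetilde F_{s_t\kappa}$ over $\bth_{\rm D}$. \Comment{$\kappa$ from Assumption~\ref{as:reg}}
\State Store the pair as $\bth^{(t+1)}$ and its outputs $\bl_L$ as $\bl^{(t+1)}$.
\EndFor
\State \Return the pair $\bth^{(\tau)}$ with the smallest $\widehat\Pi$ among $T/2<\tau\le T$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

The analysis must lower bound the value of dual training when the primal network is accurate only where it was trained. We first construct a comparator that needs no such accuracy. We then derive population and finite-sample guarantees, and finally control the remaining primal error.

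\subsection{Assumptions}

\begin{assumption}[Regularity]\label{as:reg}
The functions $f_0$ and $\bff$ are continuous in $\bx$, the primal network is continuous in $\bl$, and all quantities are measurable. The functions $g^\star,G,e,V$ are bounded uniformly in $\bz$ and $\bl\in\Lambda$. For some $\kappa>0$, every instance has a maximizer $\bl^\star$ of $g$ with $\|\bl^\star\|\le R-\kappa$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:cvx}
The objective $f_0$ is $\mu$-strongly convex, $\bff$ is convex, both are differentiable, and $g^\star=P^\star$. The solution of \eqref{eq:problem} is denoted by $\bx^\star$.
\end{assumption}

\begin{assumption}[Parametrization]\label{as:par}
The pair $\bth=(\bth_{\rm P},\bth_{\rm D})$ ranges over $\Theta=\Theta_{\rm P}\times\Theta_{\rm D}\subseteq[-1,1]^p$. For each $\bz$, the functions $G_L,e_L,q_L,V_0,\dots,V_L$ take values in $[0,B]$ and are $\ell B$-Lipschitz in $\bth$ for the sup norm, where $\ell\ge1$. For each $\bz$ and $\bth_{\rm P}$, the functions $J$, $J-2q$, $V$ and $r$ are $M$-Lipschitz on $\Lambda$.
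\end{assumption}

Assumption~\ref{as:par} is a concrete form of the Lipschitz and uniform-convergence conditions of \cite{CPCR}. The constant $\ell$ enters our bounds only through its logarithm.

\subsection{Equilibrium Multipliers}
Fix a primal network, an instance, a center $\bar\bl\in\Lambda$, and $s\in(0,1]$. A point $\bl^\dagger=(1-s)\bar\bl+s\bu$ with $\bu\in\Lambda$ is an \emph{$s$-equilibrium around $\bar\bl$} if
\begin{equation}\label{eq:equil}
\bu^\top\bff\big(\PhiP(\bl^\dagger)\big)=R\,V(\bl^\dagger).
\end{equation}
For $s=1$ the center plays no role, and we simply say \emph{equilibrium}.

\begin{lemma}[Equilibria]\label{lem:eq}
Under Assumption~\ref{as:reg}, an $s$-equilibrium around $\bar\bl$ exists, and each one satisfies
\begin{equation}\label{eq:key}
J(\bl^\dagger)-s\kappa V(\bl^\dagger)\ \ge\ g^\star-(1-s)G(\bar\bl).
\end{equation}
For $s=1$, the equilibrium can be chosen measurably in $\bz$, and
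\begin{equation}\label{eq:omega}
\kappa\,\E[V(\bl^\dagger)]\ \le\ \omega:=\E\Big[\max_{\bl\in\Lambda,\ \|\bl\|=R}[e(\bl)-G(\bl)]_+\Big].
\end{equation}
\end{lemma}

Appendix~\ref{app:eq} contains the proof. We call $\omega=0$ the \emph{boundary condition}. Under it, the primal output at an equilibrium is exactly feasible and has Lagrangian value at least $g^\star$.

The boundary condition asks only for a fixed tolerance. For example, if $\bff(\bar\bx)\le-a\mathbf 1$ for some $\bar\bx$ and $a>0$, then $g(\bl)\le f_0(\bar\bx)-aR$ when $\|\bl\|=R$. It then suffices that $e\le aR-(f_0(\bar\bx)-g^\star)$ on that sphere, whatever the target accuracy.

\subsection{Dual Network Convergence}

\begin{theorem}[Dual convergence]\label{thm:main}
Fix any primal network satisfying Assumption~\ref{as:reg}.
\begin{enumerate}
\item[(i)] Every trajectory whose clipped objective $F_\kappa$ is within $\epsilon_D$ of its supremum over trajectories satisfies
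\begin{equation}\label{eq:main}
\E[G_L]+\kappa\big[\E[V_L]-\beta^L\E[V_0]\big]_+\ \le\ \epsilon_D+\E[e_L].
\end{equation}
\item[(ii)] If $\omega=0$, then the original problem \eqref{eq:hard} has a feasible trajectory, and every trajectory with $\E[J_L]\ge P^\star_{\rm fun}-\epsilon_D$ satisfies
\begin{equation}\label{eq:mainhard}
\E[G_L]\ \le\ \epsilon_D+\E[e_L].
\end{equation}
For general $\omega$, suppose that the functional problem \eqref{eq:hard} is feasible and has zero duality gap with optimal multiplier $\bxi^\star$. Then \eqref{eq:mainhard} holds with $[\xi_L^\star/\kappa-1]_+\,\omega$ added to its right side.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:main}. The hypothesis on $\E[J_L]$ in part (ii) is the conclusion of \cite[Lemma 1]{HR}. Since $\E[e_L]\le b_g$, inequality \eqref{eq:mainhard} gives \eqref{eq:old} with its last term deleted, for the same training problem. Part (i) dispenses with the boundary condition and with feasibility of the layerwise constraints. Neither part uses convexity.

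There is a further difference. The proof of \eqref{eq:old} applies its primal error bound at $\bl^\star$, a multiplier that the dual network need not generate. It thus implicitly requires the primal network to be accurate there. Inequality \eqref{eq:main} involves the primal error only at the multiplier that is returned.

\subsection{Finite-Sample Guarantees}
For $\delta\in(0,1)$, set
\[
\epsilon_N=\frac BN\Big(p\log(3\ell N)+\log\frac{2(L+6)}{\delta}\Big),\qquad
M_1=(1+2\kappa)M,\qquad C=1+\frac{\kappa}{1-\beta}.
\]
We call a pair of networks \emph{$\Delta$-accurate} if
\begin{align}
\E[G_L]&\le2\Delta+12\epsilon_N,\label{eq:accG}\\
\E[V_L]&\le2\beta^L\hE[V_0]+2\Delta/\kappa+12\epsilon_N,\label{eq:accV}\\
\E\|\bx_L-\bx^\star\|^2&\le16(\Delta+6\epsilon_N)/\mu .\label{eq:accX}
\end{align}
The approximation error of the dual class is
\begin{equation}\label{eq:nu}
\nu(\bth_{\rm P})=\inf_{\bth_{\rm D},\,\bl^\dagger}\ \E\Big[\sum_{l=1}^L\beta^{L-l}\|\bl_l-\bl^\dagger\|\Big],
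\end{equation}
where $\bl^\dagger$ ranges over the measurable equilibria of $\bth_{\rm P}$. Constrained learning assumes that every element of the functional class is approximated within some $\nu_0$ in mean. Applied to each layer, this gives $\nu\le\nu_0/(1-\beta)$. Definition \eqref{eq:nu} asks for less, since it involves one target and discounts the early layers.

\begin{theorem}[Fast rates]\label{thm:sample}
Under Assumptions~\ref{as:reg}--\ref{as:par}, the following hold with probability at least $1-\delta$, simultaneously for all $\bth_{\rm P}\in\Theta_{\rm P}$.
\begin{enumerate}
\item[(i)] If $\bth_{\rm D}$ maximizes $\widehat F_\kappa$, then the pair is $\Delta$-accurate with
\[
\Delta=\hE[e_L]+\tfrac32M_1\nu(\bth_{\rm P})+12C\epsilon_N .
\]
\item[(ii)] Suppose that $\omega=0$ and that some trajectory has $\E[V_l-\beta V_{l-1}]\le-\sigma$ for all $l$. Replace its last layer by a measurable equilibrium, and suppose that some dual network approximates the result within $\nu_0$ in mean at each layer. If $\sigma\ge2M\nu_0+3\sqrt{B\epsilon_N}+10\epsilon_N$, then every solution of the empirical version of \eqref{eq:hard} is $\Delta$-accurate with
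\[
\Delta=\hE[e_L]+\tfrac32M\nu_0+12\epsilon_N .
\]
\end{enumerate}
Moreover, every pair satisfying the empirical constraints of \eqref{eq:hard} has $\E[V_L]\le2\beta^L\hE[V_0]+12\epsilon_N$.
\end{theorem}

The proof is in Appendix~\ref{app:sample}. Part (ii) concerns the training problem of \cite{HR}, and its margin condition holds for all large $N$ once $\sigma>2M\nu_0$. In both parts, the primal network may be trained on the same sample, and an optimization error in the dual problem simply adds to $\Delta$.

The remaining term obeys $\hE[e_L]\le\hE[q_L]$, which can be read off the training set. Let $M_{\rm P}$ bound the gradient norms, as in \cite{HR}. If the primal descent constraints hold on the final training multipliers, then $\hE[r_L]\le\alpha^KM_{\rm P}$, and so $\hE[e_L]\le\alpha^KM_{\rm P}^2/(2\mu)$.

\subsection{Convergence without Distribution Mismatch}
A dual update can move the multipliers to a region where the primal descent constraints fail. The corrected objective controls this effect.

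\begin{theorem}[Coupled convergence]\label{thm:loop}
Under Assumptions~\ref{as:reg}--\ref{as:par}, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Suppose that $\Theta_{\rm P}$ contains a network $\bth^\circ_{\rm P}$ with $\E[\max_\Lambda r^2]\le\rho^2$. Then every maximizer of $\widetilde F_\kappa$ over $\Theta$ is $\Delta$-accurate with
\[
\Delta=\tfrac32\big(\rho^2/\mu+M_1\nu(\bth_{\rm P}^\circ)\big)+24C\epsilon_N .
\]
\item[(ii)] Suppose that in each round $t$ of Algorithm~\ref{alg:alt}, the primal step meets its tolerance $\rho$, and some dual network has $\hE[\sum_l\beta^{L-l}\|\bl_l-\bl^\dagger\|]\le\hat\nu$ for a choice of $s_t$-equilibria $\bl^\dagger$ around $\bl^{(t)}$. Then the output is $\Delta$-accurate with
\[
\Delta=\frac{8H}{T}+2T\eta,\qquad H=\frac{4M^2R^2}{\mu},\qquad\eta=\frac{2\rho^2}{\mu}+M_1\hat\nu .
\]
For $\eta>0$, the choice $T=\lceil2\sqrt{H/\eta}\,\rceil$ gives $\Delta\le8\sqrt{H\eta}+2\eta$.
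\end{enumerate}
\end{theorem}

Appendix~\ref{app:loop} gives the proof. The hypothesis of part (i) concerns expressivity only. For instance, if some primal network contracts the gradient norm by $\alpha$ in each layer at every multiplier, then $\rho=\alpha^KM_{\rm P}$ is admissible. Treating $\delta$ and the regularity constants as fixed, we obtain
\[
\E[G_L]+\E\|\bx_L-\bx^\star\|^2=O\Big(\alpha^{2K}+\nu+\frac{p\log(\ell N)+\log L}{N}\Big),
\]
and the violation obeys the same bound plus $O(\beta^L)$. Relative to \eqref{eq:old}, the multiplier and the mismatch are absent, and the depth and sample terms are squared.

Part (ii) requires primal accuracy only on the current multipliers. The primal descent constraints of \cite{HR}, imposed at $\bl^{(t)}$, provide it with $\rho^2=\alpha^KM_{\rm P}^2$. The number of rounds has no explicit dependence on $n$, $m$, $p$ or $N$. The price is an error floor of order $\rho+\sqrt{\hat\nu}$.

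\section{Lower Bounds for Quadratic Programs}\label{sec:qp}

We now test the results on programs with objective $\frac12\|\bx\|^2$ and linear constraints. All proofs are in Appendix~\ref{app:lower}.

\subsection{The Clipping Threshold}
\begin{proposition}\label{prop:clip}
There is an instance with $R=2$ and $\|\bl^\star\|=\kappa=1$ that has the following property. For every $c\in(\kappa,\infty]$, there is a Lipschitz primal network for which all trajectories maximizing $F_c$ satisfy $e_L\to0$ as $L\to\infty$, while $G_L$ tends to a positive constant. Problem \eqref{eq:hard} is strictly feasible in this example whenever $V_0>0$.
\end{proposition}

Hence the clipping level in Theorem~\ref{thm:main}(i) cannot be raised, and the boundary condition for \eqref{eq:mainhard} cannot simply be dropped.

The coefficients in \eqref{eq:main} are also exact. Take $\bff(\bx)=-\bx$ and $\PhiP(\bl)=a\bl$ with $a\in[0,1]$. Then $V\equiv0$ and $\max_\Lambda J=g^\star=0$. By \eqref{eq:identity}, equality holds in \eqref{eq:main} when $\epsilon_D$ is the actual training suboptimality.

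\subsection{Sample Complexity}
\begin{proposition}\label{prop:sample}
For all $N\ge p$, there is a family of instances and a class of networks satisfying Assumptions~\ref{as:reg}--\ref{as:par} with absolute constants, such that the following holds. For every learning rule with values in $\Theta$, there is a distribution with $e\equiv0$ and $\nu=0$ under which each of $2\E[G_L]$, $\E[V_L]$ and $\E\|\bx_L-\bx^\star\|^2$ is at least $p/(8N)$ on average over the sample.
\end{proposition}

The statistical terms in \eqref{eq:accG}--\eqref{eq:accX} are therefore optimal up to logarithmic factors, in the worst case over network classes. The proof adapts the classical argument of \cite{EHKV}.

\subsection{Uncorrected Alternation}
\begin{proposition}\label{prop:alt}
For every even $m$, there is an instance and a class of networks containing an exact pair, such that the following holds. Uncorrected alternating training, with any clipping level and with each subproblem solved exactly, admits an infinite run in which $G_L=1/2$ after every round. If the primal network is trained on all past multipliers, it still admits such a run of at least $\exp(m/16)$ rounds. On the same example, Algorithm~\ref{alg:alt} with $\rho=0$ attains $G_L=O(1/T)$, uniformly in $m$.
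\end{proposition}

These runs make unfavorable choices among exact solutions of the primal problem. They show that solving the two subproblems accurately does not by itself control the mismatch. The construction hides an error in one ReLU unit, a device familiar from nonlinear bandits \cite{DYM}.

\section{Conclusions}

Comparing the dual network with an equilibrium of the primal network removes the training multiplier from the guarantee of CDU and leads to nearly optimal statistical rates. Correcting the dual objective also removes the distribution mismatch. Like the theorem they improve, these results concern solutions of the training subproblems, and do not analyze the gradient iterations used to find them. It remains open whether an alternating scheme with a dimension-free number of rounds can match the error floor $\rho^2+\nu$ of joint training.

\appendices

\section{Proof of Lemma~\ref{lem:eq}}\label{app:eq}
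The map
\[
\bu\ \mapsto\ \operatorname{proj}_\Lambda\Big(\bu+\bff\big(\PhiP((1-s)\bar\bl+s\bu)\big)\Big)
\]
is a continuous self-map of the compact convex set $\Lambda$. By Brouwer's theorem it has a fixed point $\bu$. Put $\bl^\dagger=(1-s)\bar\bl+s\bu$ and $\bx=\PhiP(\bl^\dagger)$. The optimality condition of the projection gives $(\bu'-\bu)^\top\bff(\bx)\le0$ for all $\bu'\in\Lambda$. Since $\max_{\bu'\in\Lambda}\bu'^\top\bff(\bx)=R\|[\bff(\bx)]_+\|$, this is \eqref{eq:equil}.

Now take any $s$-equilibrium, and write $\bx=\PhiP(\bl^\dagger)$ and $V=V(\bl^\dagger)$. Because $\bl^{\star\top}\bff(\bx)\le\|\bl^\star\|V\le(R-\kappa)V$, we have
\[
\cL(\bx,\bu)=f_0(\bx)+RV\ \ge\ \cL(\bx,\bl^\star)+\kappa V\ \ge\ g^\star+\kappa V .
\]
The Lagrangian is affine in the multiplier, so
\[
J(\bl^\dagger)=(1-s)\cL(\bx,\bar\bl)+s\cL(\bx,\bu)\ \ge\ (1-s)g(\bar\bl)+sg^\star+s\kappa V .
\]
This is \eqref{eq:key}.

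Let $s=1$. The function $RV(\bl)-\bl^\top\bff(\PhiP(\bl))$ is nonnegative on $\Lambda$, and its zeros are the equilibria. A function that is continuous on a fixed compact set and measurable in a parameter has a measurable minimizer and a measurable minimum value \cite[Theorem 18.19]{AB}. This gives a measurable equilibrium. It also shows that $\omega$ is well defined, since $e-G=J-g^\star$ is continuous in $\bl$.

Finally, if $V>0$, then \eqref{eq:equil} gives $RV\le\|\bl^\dagger\|V$, so $\|\bl^\dagger\|=R$. By \eqref{eq:key} and \eqref{eq:identity}, $\kappa V\le e(\bl^\dagger)-G(\bl^\dagger)$. Thus $\kappa V$ never exceeds the maximum in \eqref{eq:omega}, and we take expectations. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We begin with three facts that hold for both $\E$ and $\hE$. Telescoping the sum in \eqref{eq:clip} gives
\begin{equation}\label{eq:tele}
\Pi\ \ge\ \big[\E[V_L]-\beta^L\E[V_0]\big]_+ .
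\end{equation}
For finite $c\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:psi}
F_c\ge\E[\psi_c],\qquad\text{where}\quad\psi_c=J_L-c\sum_{l=1}^L\beta^{L-l}[V_l-\beta V_{l-1}]_+ .
\end{equation}
For a constant trajectory $\bl_1=\dots=\bl_L=\bl$, the sum in \eqref{eq:psi} is at most $\big(\beta^{L-1}+(1-\beta)\sum_{l=2}^L\beta^{L-l}\big)V(\bl)=V(\bl)$, whatever $\bl_0$ is. Such a trajectory therefore has
\begin{equation}\label{eq:const}
\psi_c\ \ge\ J(\bl)-cV(\bl).
\end{equation}

\emph{Part (i).} Consider the constant trajectory at a measurable equilibrium. By \eqref{eq:const} and \eqref{eq:key}, it has $\psi_\kappa\ge g^\star$, so $\sup F_\kappa\ge\E[g^\star]$. For the given trajectory, \eqref{eq:identity} yields
\[
\E[g^\star]-\E[G_L]+\E[e_L]-\kappa\Pi=F_\kappa\ \ge\ \E[g^\star]-\epsilon_D .
\]
Combining this with \eqref{eq:tele} proves \eqref{eq:main}.

\emph{Part (ii).} If $\omega=0$, then $\E[V(\bl^\dagger)]=0$ by \eqref{eq:omega}. The constant trajectory is feasible for \eqref{eq:hard}, and \eqref{eq:key} gives $P^\star_{\rm fun}\ge\E[g^\star]$. Then \eqref{eq:identity} implies \eqref{eq:mainhard}.

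For general $\omega$, zero duality gap means that every trajectory satisfies $\E[J_L]-\sum_l\xi^\star_l\E[V_l-\beta V_{l-1}]\le P^\star_{\rm fun}$. Apply this to a feasible trajectory whose last layer has been replaced by $\bl^\dagger$. The first $L-1$ constraints still hold, so
\[
P^\star_{\rm fun}\ \ge\ \E[J(\bl^\dagger)]-\xi_L^\star\E[V(\bl^\dagger)]
\ \ge\ \E[g^\star]-[\xi_L^\star-\kappa]_+\,\omega/\kappa ,
\]
by Lemma~\ref{lem:eq}. We conclude with \eqref{eq:identity} as before. \qed

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}
Define the nonnegative shortfall
\[
A_c=[g^\star-\psi_c]_+=\Big[G_L-e_L+c\sum_{l=1}^L\beta^{L-l}[V_l-\beta V_{l-1}]_+\Big]_+ .
\]
By Assumption~\ref{as:par}, both $A_0/2$ and $A_\kappa/(2C)$ take values in $[0,B]$ and are $\ell B$-Lipschitz in $\bth$. Let $\mathcal H$ consist of these two functions and $G_L,e_L,q_L,V_0,\dots,V_L$, which makes $L+6$ functions in total.

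\begin{lemma}[Relative deviations]\label{lem:dev}
With probability at least $1-\delta$, all $\bth\in\Theta$ and $h\in\mathcal H$ satisfy
\begin{equation}\label{eq:dev}
\big|\hE[h]-\E[h]\big|\le\sqrt{2\epsilon_N\E[h]}+5\epsilon_N ,
\end{equation}
and hence
\begin{equation}\label{eq:mult}
\E[h]\le2\hE[h]+12\epsilon_N,\qquad\hE[h]\le\tfrac32\E[h]+6\epsilon_N .
\end{equation}
On this event, every pair with $\max\{\hE[G_L],\hE[e_L],\kappa\widehat\Pi\}\le\Delta$ is $\Delta$-accurate.
\end{lemma}

\begin{proof}
Partition $[-1,1]^p$ into at most $(3\ell N)^p$ cubes of side at most $1/(\ell N)$. Pick one point of $\Theta$ in each cube that meets $\Theta$. Within a cube, each $h$ varies by at most $B/N\le\epsilon_N$.

For a fixed $[0,B]$-valued $h$, Bernstein's inequality \cite[Section 2.8]{BLM} states that
\[
\big|\hE[h]-\E[h]\big|\le\sqrt{2t\operatorname{Var}(h)/N}+2Bt/(3N)
\]
with probability at least $1-2\exp(-t)$. We use $\operatorname{Var}(h)\le B\,\E[h]$, set $t=N\epsilon_N/B$, and take a union bound over $\mathcal H$ and the chosen points. With probability at least $1-\delta$, every $\bth\in\Theta$ then satisfies
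\[
\big|\hE[h]-\E[h]\big|\le\sqrt{2\epsilon_N(\E[h]+\epsilon_N)}+\tfrac23\epsilon_N+2\epsilon_N .
\]
This implies \eqref{eq:dev}. The inequality $\sqrt{2\epsilon_N\E[h]}\le\E[h]/2+\epsilon_N$ gives \eqref{eq:mult}.

Bounds \eqref{eq:accG} and \eqref{eq:accV} follow from \eqref{eq:mult} and the empirical form of \eqref{eq:tele}. For \eqref{eq:accX}, let $\bx(\bl)$ minimize the $\mu$-strongly convex function $\cL(\cdot,\bl)$. Then
\[
\tfrac\mu2\|\PhiP(\bl)-\bx(\bl)\|^2\le e(\bl),\qquad
\tfrac\mu2\|\bx^\star-\bx(\bl)\|^2\le\cL(\bx^\star,\bl)-g(\bl)\le G(\bl),
\]
where the last step uses $\cL(\bx^\star,\bl)\le P^\star=g^\star$. Thus $\|\bx_L-\bx^\star\|^2\le4(G_L+e_L)/\mu$, and we apply \eqref{eq:mult} to both terms.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:dev}. Since $J$ and $V$ are $M$-Lipschitz, two trajectories with the same $\bl_0$ and primal network satisfy
\begin{equation}\label{eq:lip}
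|\psi_c-\psi_c'|\le(1+2c)M\sum_{l=1}^L\beta^{L-l}\|\bl_l-\bl_l'\| .
\end{equation}

\emph{Part (i).} Let $\bth^\circ_{\rm D}$ be any dual network, and mark its quantities by $\circ$. Compare it in \eqref{eq:lip} with the constant trajectory at a measurable equilibrium, which has $\psi_\kappa\ge g^\star$. This gives $A_\kappa^\circ\le M_1\sum_l\beta^{L-l}\|\bl^\circ_l-\bl^\dagger\|$. Applying \eqref{eq:mult} to $A_\kappa/(2C)$ and taking infima, we get
\begin{equation}\label{eq:short}
\inf_{\bth^\circ_{\rm D}}\hE[A^\circ_\kappa]\ \le\ \tfrac32M_1\nu(\bth_{\rm P})+12C\epsilon_N .
\end{equation}
The maximizer satisfies $\widehat F_\kappa\ge\widehat F_\kappa^\circ\ge\hE[g^\star]-\hE[A^\circ_\kappa]$ by \eqref{eq:psi}. In view of \eqref{eq:identity}, this reads
\[
\hE[G_L]+\kappa\widehat\Pi\ \le\ \hE[e_L]+\hE[A^\circ_\kappa].
\]
The claim follows from \eqref{eq:short} and Lemma~\ref{lem:dev}.

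\emph{Part (ii).} Since $\omega=0$, the equilibrium has zero violation almost surely. Placing it in the last layer thus preserves the margin $\sigma$. The approximating network $\bth^\circ_{\rm D}$ has population margin at least $\sigma-2M\nu_0$. By \eqref{eq:dev}, each of its empirical constraints differs from the population one by at most $2\sqrt{2B\epsilon_N}+10\epsilon_N$. Hence $\bth^\circ_{\rm D}$ is empirically feasible.

Since $J(\bl^\dagger)\ge g^\star$, we also have $\E[A_0^\circ]\le M\nu_0$, and so $\hE[A_0^\circ]\le\frac32M\nu_0+12\epsilon_N$. An empirical solution has $\widehat\Pi=0$ and $\hE[J_L]\ge\hE[g^\star]-\hE[A^\circ_0]$. Therefore $\hE[G_L]\le\hE[e_L]+\hE[A^\circ_0]$, and Lemma~\ref{lem:dev} applies.

The last assertion of the theorem follows from $\hE[V_L]\le\beta^L\hE[V_0]$ and \eqref{eq:mult}. \qed

\section{Proof of Theorem~\ref{thm:loop}}\label{app:loop}
We again work on the event of Lemma~\ref{lem:dev}. Strong convexity gives $e\le q$. By \eqref{eq:identity}, every pair satisfies
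\begin{equation}\label{eq:pess}
\widetilde F_c\ \le\ \hE[g^\star]-\hE[G_L+q_L]-c\,\widehat\Pi .
\end{equation}

\emph{Part (i).} For every $\bth^\circ_{\rm D}$, the pair $(\bth^\circ_{\rm P},\bth^\circ_{\rm D})$ has $\widetilde F^\circ_\kappa\ge\hE[g^\star]-\hE[A^\circ_\kappa]-2\hE[q^\circ_L]$. By \eqref{eq:mult}, $2\hE[q_L^\circ]\le\frac32\rho^2/\mu+12\epsilon_N$. Together with \eqref{eq:short} and \eqref{eq:pess}, this shows that a joint maximizer obeys
\[
\hE[G_L+q_L]+\kappa\widehat\Pi\ \le\ \tfrac32\big(\rho^2/\mu+M_1\nu(\bth^\circ_{\rm P})\big)+12(C+1)\epsilon_N .
\]
As $e\le q$ and $C\ge1$, Lemma~\ref{lem:dev} gives the claim.

\emph{Part (ii).} For $t\ge1$, let $a_t$ and $\pi_t$ be the values of $\hE[G_L+q_L]$ and $\kappa\widehat\Pi$ at $\bth^{(t)}$. Set $a_0=\hE[G(\bl^{(0)})]$. The function $G$ does not depend on the primal network, so $\hE[G(\bl^{(t)})]\le a_t$ for all $t$.

Fix a round $t$ and its primal network, and let $\bl^\dagger$ be the $s_t$-equilibria in the hypothesis. The diameter of $\Lambda$ is at most $\sqrt2R$, so $\|\bl^\dagger-\bl^{(t)}\|\le\sqrt2Rs_t$. Since $r$ is $M$-Lipschitz,
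\[
2q(\bl^\dagger)=r(\bl^\dagger)^2/\mu\ \le\ 2r(\bl^{(t)})^2/\mu+Hs_t^2 .
\]
By \eqref{eq:const} and \eqref{eq:key}, the constant trajectory at $\bl^\dagger$ therefore has
\[
\hE[\psi_{s_t\kappa}-2q_L]\ \ge\ \hE[g^\star]-(1-s_t)a_t-Hs_t^2-2\rho^2/\mu .
\]
Inequality \eqref{eq:lip} also holds for $\psi_c-2q_L$, because $J-2q$ is $M$-Lipschitz. Some dual network thus attains this lower bound up to $M_1\hat\nu$. By \eqref{eq:psi}, so does the maximum of $\widetilde F_{s_t\kappa}$. Using \eqref{eq:pess}, we arrive at
\begin{equation}\label{eq:rec}
a_{t+1}+s_t\pi_{t+1}\ \le\ (1-s_t)a_t+Hs_t^2+\eta .
\end{equation}

Let $w_t=t(t+1)/2$. Then $(1-s_t)w_{t+1}=w_t$, $s_tw_{t+1}=t+1$, and $s_t^2w_{t+1}\le2$. Multiply \eqref{eq:rec} by $w_{t+1}$ and sum over the first $t$ rounds. Since $w_0=0$ and $\sum_{j=1}^tw_j=w_t(t+2)/3$, we obtain
\[
a_t+\frac1{w_t}\sum_{j=1}^tj\pi_j\ \le\ \frac{4H}{t+1}+\frac{t+2}{3}\,\eta,\qquad1\le t\le T .
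\]
At $t=\tau>T/2$, this gives $a_\tau\le8H/T+T\eta$. At $t=T$, the indices $j>T/2$ carry at least half of the total weight $w_T$, and $\pi_\tau$ is the smallest of their values. Hence $\pi_\tau\le8H/T+2T\eta$. Lemma~\ref{lem:dev} completes the proof. \qed

\section{Proofs of Propositions~\ref{prop:clip}--\ref{prop:alt}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:clip}}
Let $n=m=2$ and $\bff(\bx)=(1-x_1,-x_2)$. Then $\bl^\star=(1,0)$, $G(\bl)=\frac12\|\bl-\bl^\star\|^2$, and $e(\bl)=\frac12\|\PhiP(\bl)-\bl\|^2$. Put $\gamma=\min\{c-1,1\}$, $b=\gamma/4$, and $\bl^\circ=(1,b)$. Define
\[
\PhiP(\bl)=(1-v(\bl),\,b),\qquad v(\bl)=\min\{\gamma,\|\bl-\bl^\circ\|\}.
\]
Then $V=v$ and $e(\bl^\circ)=0$. On $\Lambda$ we have $\lambda_1\le2$ and $b-\lambda_2\le\min\{b,\|\bl-\bl^\circ\|\}\le v$. Consequently,
\[
J(\bl)-J(\bl^\circ)=v\big(\tfrac v2+\lambda_1-1\big)+b(b-\lambda_2)\ \le\ \big(1+\tfrac34\gamma\big)v .
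\]
The constant trajectory at $\bl^\circ$ has $\Pi=0$, so a maximizer of $F_c$ has $c\,\Pi\le J_L-J(\bl^\circ)$. With $c\ge1+\gamma$ and \eqref{eq:tele}, this gives
\[
(1+\gamma)(V_L-\beta^LV_0)\le\big(1+\tfrac34\gamma\big)V_L .
\]
Since $V_0\le\gamma\le1$, it follows that $V_L\le8\beta^L$. Hence $\bl_L\to\bl^\circ$, which implies $e_L\to0$ and $G_L\to b^2/2$. Finally, $V$ takes every value in $[0,\gamma]$. If $V_0>0$, a trajectory with $V_l=(\beta/2)^lV_0$ is strictly feasible. \qed

\subsection{Proof of Proposition~\ref{prop:sample}}
The instances are pairs $(j,y)\in\{0,\dots,p\}\times\{\pm1\}$. The decision is scalar, and
\[
\bff(x)=\big(\tfrac32y-\tfrac12-x,\ \ x-\tfrac32y-\tfrac12\big).
\]
Then $x^\star=y$ and $\bl^\star=([y]_+,[-y]_+)$. Take $R=2$, $\kappa=1$, $\bl_0=\mathbf 0$, and the exact primal network $\PhiP(\bl)=\lambda_1-\lambda_2$. For $\bth\in[-1,1]^p$, every dual layer outputs $([\theta_j]_+,[-\theta_j]_+)$, where $\theta_0:=1$. The assumptions hold with absolute constants. Moreover, $x_L=\theta_j$, $V_L=|\theta_j-y|$, and $2G_L\ge(\theta_j-y)^2$ by the strong-convexity inequality in the proof of Lemma~\ref{lem:dev}.

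Draw independent uniform signs $y_1,\dots,y_p$. Give mass $1/(2N)$ to each $(j,y_j)$ and the remaining mass to $(0,1)$. The parameters $\theta_j=y_j$ output $\bl^\star$, which is an equilibrium of the exact primal network, so $\nu=0$.

Index $j\ge1$ is absent from the sample with probability $(1-1/(2N))^N\ge1/2$. Conditionally on this event, $y_j$ is uniform and independent of the learned $\theta_j$. Thus $\theta_jy_j\le0$ with conditional probability at least $1/2$, and in that case all three losses at $(j,y_j)$ are at least one. The expected mass of such instances is at least $p\cdot\frac1{2N}\cdot\frac14$. Some fixed sign vector attains this average. \qed

\subsection{Proof of Proposition~\ref{prop:alt}}
Let $n=m$, $\bff(\bx)=-\bx$, $R=\kappa=1$, and $\bl_0=\mathbf 0$. Then $\bl^\star=\mathbf 0$ and $G(\bl)=\frac12\|\bl\|^2$. The dual networks are the constant trajectories in $\Lambda$. The primal networks have one layer,
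\[
\boldsymbol\Phi_\bw(\bl)=\bl+8\big[\bw^\top\bl-\tfrac34\big]_+\bw,\qquad\bw\in\Lambda .
\]
The network with $\bw=\mathbf 0$ is exact. All outputs are feasible, so $V\equiv0$ and the dual step maximizes $J$.

Let $\|\bw\|=1$ and $a=\bw^\top\bl\in[0,1]$. Then
\[
J(\bl)=32\big[a-\tfrac34\big]_+^2-\tfrac12\|\bl\|^2\ \le\ 32\big[a-\tfrac34\big]_+^2-\tfrac12a^2 .
\]
The right side is nonpositive on $[0,\frac34]$, convex on $[\frac34,1]$, and equal to $\frac32$ at $a=1$. So $\bl=\bw$ is the unique maximizer of $J$, and it has $G=\frac12$. On the other hand, $\boldsymbol\Phi_\bw$ has zero error and zero gradient norm at every $\bl$ with $\bw^\top\bl\le\frac34$. It is therefore a feasible and optimal primal step for any collection of such multipliers. Alternating between two coordinate vectors $\bw$ gives the infinite run.

For training on all past multipliers, we need many unit vectors in $\Lambda$ with pairwise inner products at most $\frac34$. Write $m=2k$. By Hoeffding's inequality, at most $2^k\exp(-k/8)$ binary strings of length $k$ lie at Hamming distance less than $k/4$ from a given one. Greedy selection gives at least $\exp(k/8)$ strings at mutual distance at least $k/4$. Encode each bit as $(1,0)$ or $(0,1)$, and divide the resulting vector by $\sqrt k$. These vectors have the required inner products, and using them in succession gives the run.

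Finally, $r$ is $8$-Lipschitz and at most $2$, and $e=q=r^2/2$. Hence $M=17$ is admissible for every $m$. The constant trajectories fit every $s$-equilibrium exactly, so $\hat\nu=0$. The deterministic estimate on $a_\tau$ in Appendix~\ref{app:loop} gives $G_L\le8H/T$ with $H=4\cdot17^2$. \qed

\end{document}
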